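# How Much Momentum Does GeoAdaLer Need? Upper and Lower Bounds for Strongly Convex Problems with Symmetric Noise at the Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoAdaLer steps along $-m/\sqrt{1+\|m\|^2}$, where $m$ is a moving average of stochastic gradients with memory $N=1/(1-\beta)$. We ask how long this memory must be. The losses are i.i.d., convex and smooth, and their mean is strongly convex with condition number $\kappa$. The gradient noise at the minimizer is symmetric, has a finite moment of some positive order, and has scale $\sigma$.

In every dimension, the mean step is a descent direction once $N\gtrsim\kappa\sqrt{\log(2+\sigma)}+\log(2+\sigma)$. With learning rates $\gamma/\sqrt t$, the iterates then converge almost surely to the minimizer. A planar example shows that this descent threshold is optimal up to a constant factor when $\sigma$ is large and at most $e^{\kappa^2}$. A second example shows that convergence itself requires $N\gtrsim\kappa$.

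If momentum is replaced by a mini-batch, the answer depends on parity. For fixed $\kappa$, an even batch size polylogarithmic in $\sigma$ suffices, while an odd one must be polynomial in $\sigma$ in the worst case.

## 1 Introduction

Many adaptive optimizers divide a gradient estimate by a measure of its own size. GeoAdaLer, introduced by Eleh, Mwanza, Aguegboh and van Wyk [1], derives the divisor from geometry. Its annealing factor is the cosine of the angle between the normal to the graph and the horizontal hyperplane. Two features separate it from Adam. One moving average supplies both the direction and the divisor, and the stability term in the divisor equals one.

The regret analysis in [1] lets the momentum parameter decay to zero, whereas the algorithm keeps it constant. In this paper we study how far a guarantee for constant momentum can go.

Skewed noise biases a normalized step, so exact convergence requires some restriction. We assume that the noise is symmetric at one point, the minimizer. This holds in least-squares regression with independent symmetric errors, where the noise at other points is generally skewed.

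The difficulty is that the Jacobian of $m\mapsto m/\sqrt{1+\|m\|^2}$ has condition number $1+\|m\|^2$. It can therefore amplify a weak correlation between the noise and the sampled curvature until the mean step points uphill. This suggests that the memory must grow polynomially with the noise, and for mini-batches of odd size that is what happens.

An exponential moving average behaves much better. For every symmetric noise, its characteristic function is nonnegative up to an error $e^{-\Omega(N)}$. We use this to show that the *averaged* Jacobian has only logarithmic condition number once $N\gtrsim\log(2+\sigma)$. The argument compares different values of the stability term, a family that [1, §6.4] explores experimentally.

Under Assumptions 1 below, we obtain three results.

- **Descent.** Memory of order $\kappa\sqrt{\log\sigma}$ is necessary and sufficient for the mean step to descend on every problem, provided $\sigma$ exceeds an absolute constant and $\sigma\le e^{\kappa^2}$ (Theorem 3).
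- **Convergence.** For $N\lesssim\kappa$ the iterates can fail to converge to the minimizer. For $N\gtrsim\kappa$ their limiting error is exponentially small in $\min\{N,N^2/\kappa^2\}$, and it vanishes for large enough $N$ (Theorem 4).
- **Parity.** On one problem with four quadratic losses, a large odd batch size can fail while both neighboring even sizes succeed (Theorem 2).

## 2 Related Work

Hazan, Levy and Shalev-Shwartz [2] control normalized SGD with batches of size polynomial in the inverse accuracy. Cutkosky and Mehta [3] replace these batches by momentum, with a memory that is again polynomial. Both results allow skewed noise and cover objectives that we do not treat. For clipping, Koloskova, Hendrikx and Stich [4] prove that a bias is unavoidable under a variance bound alone.

The closest positive results use symmetry. Chen, Wu and Hong [5] show that the mean clipped gradient is a descent direction at any point where the noise is symmetric. Jakovetić et al. [6] treat heavy-tailed additive noise with a symmetric density that is positive near zero. These arguments pair opposite noise values at the current iterate. That pairing is unavailable under our assumptions, and we assume no density.

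Song et al. [7] show that per-sample clipping preserves a convex objective for generalized linear models, but not in general. Boudou et al. [8] prove that, in dimension at least two, only positively affine aggregation rules preserve monotonicity of all convex gradients. In particular, the co-coercivity asserted in [1, Appendix A] does not hold in general. We use neither convergence theorem of [1].

Several of our tools are classical:

- Gaussian representations of radial kernels [9];
- Fourier estimates of small-ball probabilities [10];
- the ODE and Poisson-equation methods of stochastic approximation [11];
- the known Laplace analogue of the autoregressive process of Gaver and Lewis [12], used in Section 6.1.

To our knowledge, the memory threshold, the exponentially small error and the parity effect are new.

## 3 Mathematical Formulation

### 3.1 Stochastic Optimization

Write $[g]_\rho=\sqrt{\rho^2+\|g\|^2}$ and $\phi(g)=g/[g]_1$. Given $x_1\in\mathbb R^n$, $\gamma>0$ and $\beta\in[0,1)$, GeoAdaLer starts from $m_1=\nabla f_1(x_1)$ and iterates

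$$
m_t=\beta m_{t-1}+(1-\beta)\nabla f_t(x_t),\qquad x_{t+1}=x_t-\gamma_t\phi(m_t),\qquad \gamma_t=\gamma/\sqrt t. \tag{1}
$$

**Assumptions 1.**

1. The functions $f,f_0,f_1,\dots$ are i.i.d. and convex, with $L$-Lipschitz gradients.
2. At some point $x^*$, the vector $\xi=\nabla f(x^*)$ has the same law as $-\xi$, and $\mathbb E\|\xi\|^p<\infty$ for some $p\in(0,1]$.
3. The function $F(x)=\mathbb E[f(x)-f(x^*)-\xi\cdot(x-x^*)]$ is $\mu$-strongly convex.

If $\xi$ is integrable, $F$ is the excess risk. In all cases its minimum is $F(x^*)=0$. Put $\kappa=L/\mu$, $N=1/(1-\beta)$, $a_j=(1-\beta)\beta^j$ and $\xi_j=\nabla f_j(x^*)$. The *mean step* and the *averaged noise* are

$$
V(x)=\mathbb E\,\phi\Big(\sum_{j\ge0}a_j\nabla f_j(x)\Big),\qquad m=\sum_{j\ge0}a_j\xi_j .
$$

The field $V$ is $L$-Lipschitz, and $V(x^*)=0$.

A *noise scale* is any $\sigma\ge0$ with $\mathbb P(\|m\|\le\sigma)\ge1/2$. For integrable noise, $\sigma=2\mathbb E\|\xi\|$ is a noise scale for every $\beta$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

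### 3.2 Properties of the Moving Average

For any weights $a_j\ge0$ that sum to one, define

$$
\chi_j(\eta)=\mathbb E\cos(a_j\,\eta\cdot\xi),\qquad \Pi=\prod_j\chi_j,\qquad \Psi=\sum_ja_j(1-\chi_j).
$$

By symmetry, $\Pi$ is the characteristic function of $m$.

**Definition 1.** Let $h=\Pi+\delta$. The average is *$(\alpha,\delta)$-positive* if $\sum_j a_j^2\le\alpha$ and there is $q\in(0,1/2]$ such that, at every $\eta$:

- **(P1)** any product of the $\chi_j$ that omits at most two factors has modulus at most $4h$;
- **(P2)** $h\Psi\le\alpha\Gamma+3\delta$, where $\Gamma(\eta)=\sum_{k\ge0}q^{3k/2}h(q^k\eta)$.

Property (P1) implies $h\ge0$. Property (P2) will limit the correlation between the noise and the sampled curvature.

**Theorem 1 (Almost positivity).** *For $N\ge3$ and any noise satisfying Assumptions 1, the exponential moving average is $(\alpha,\delta)$-positive with $\alpha=23/N$ and $\delta=2e^{1-N/2600}$.*

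*Proof.* Clearly $\sum a_j^2\le1/N$. Fix $\eta$. We distinguish two cases. Property (P1) holds in both, so $\Gamma\ge0$.

*Case 1: some $\chi_i<1/2$.* Since $\cos(1/2)\ge7/8$, the event $|a_i\eta\cdot\xi|\ge1/2$ has probability at least $1/5$. On this event, at least $\lfloor\log8/\log(1/\beta)\rfloor\ge N$ indices $j$ satisfy $|a_j\eta\cdot\xi|\in[1/16,1/2]$. By Jensen's inequality,

$$
\sum_j(1-\chi_j^2)\ge\mathbb E\sum_j\sin^2(a_j\eta\cdot\xi)\ge N/1300 .
$$

Because $|\chi_j|\le e^{-(1-\chi_j^2)/2}$, every product in (P1) has modulus at most $\delta/2$. Hence $\delta/2\le h\le3\delta/2$. Both properties follow, since $\Psi\le2$.

*Case 2: all $\chi_j\ge1/2$.* Then (P1) is immediate. Put $N'=\lceil N\rceil$ and $q=\beta^{N'}\in[1/8,1/e]$. Let $\psi_k$ be the sum of $1-\chi_j$ over $kN'\le j<(k+1)N'$.

The factors after this block multiply to $\Pi(q^{k+1}\eta)$. Therefore

$$
\psi_k^2\,\Pi(\eta)\le\psi_k^2e^{-\psi_k}\,\Pi(q^{k+1}\eta)\le\Pi(q^{k+1}\eta).
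$$

We also have $\Psi\le N^{-1}\sum_kq^k\psi_k$ and $q^k\psi_k\le q^{k/2}+q^{3k/2}\psi_k^2$. It follows that

$$
\Pi\Psi\le\frac1N\Big(3\Pi(\eta)+8^{3/2}\sum_{k\ge1}q^{3k/2}\Pi(q^k\eta)\Big)\le\frac{23}N\Gamma .
$$

Adding $\delta\Psi\le\delta$ gives (P2). ∎

### 3.3 Properties of the Annealing Factor

The Jacobian of $g/[g]_\rho$ is

$$
P_\rho(g)=\frac{I}{[g]_\rho}-\frac{gg^\top}{[g]_\rho^3}.
$$

Put $\omega_\rho(g)=\rho/[g]_\rho^2$. Let $\nu_\rho$ be the product of the measure $\sqrt{2/\pi}\,e^{-\rho^2s^2/2}ds$ on $s>0$ and the standard Gaussian law of $z\in\mathbb R^n$. In integrals against $\nu_\rho$ we always set $\eta=sz$.

The Gaussian expectations of $\cos(sz\cdot g)$ and $zz^\top\cos(sz\cdot g)$ are $e^{-s^2\|g\|^2/2}$ and $(I-s^2gg^\top)e^{-s^2\|g\|^2/2}$. Integrating in $s$ gives

$$
\begin{gathered}
\frac1{[g]_\rho}=\int\cos(\eta\cdot g)\,d\nu_\rho,\qquad
P_\rho(g)=\int zz^\top\cos(\eta\cdot g)\,d\nu_\rho,\\
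\omega_\rho(g)=\sqrt{\pi/2}\int\rho s\cos(\eta\cdot g)\,d\nu_\rho .
\end{gathered}\tag{2}
$$

The measure $\nu_\rho$ decreases with $\rho$. Hence, whenever $h\ge0$,

$$
\mathbb EP_\rho(m)+\frac\delta\rho I=\int zz^\top h\,d\nu_\rho\quad\text{is nonincreasing in }\rho \tag{3}
$$

in the semidefinite order. Up to the error $\delta/\rho$, shrinking the stability term cannot weaken the average restoring force in any direction. This is false for a fixed vector $m$.

## 4 Relationship to Mini-Batch Normalization

The mini-batch variant runs (1) with $\beta=0$ and replaces each $f_t$ by the mean of $B$ independent losses. Its $V$, $m$ and $\sigma$ are defined with $B$ equal weights.

Here $\Pi=\chi_0^B$. This is nonnegative for even $B$, but it can equal $-1$ for odd $B$. The optimizer is sensitive to the difference.

**Theorem 2 (Parity).** *The following hold for every $x_1$ and every $\gamma>0$.*

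*(a) Under Assumptions 1, if $B$ is even and $B\ge C\kappa\log^{3/2}(2\kappa+\sigma)$, then $F(x_t)=O(t^{-1/2}\log^2t)$ almost surely.*

*(b) Let $B$ be odd and $\sigma\ge8B^3$. There are four equally likely quadratic losses on $\mathbb R^2$ that satisfy Assumptions 1 with $\kappa=2$ and $\|\xi\|\le\sigma$, and for which*

$$
\limsup_{t\to\infty}\|x_t-x^*\|\ge c\,\sigma/B^5\quad\text{almost surely.}
$$

For large odd $B$ and $\sigma=8B^3$, part (a) applies to the problem in (b) with batch sizes $B-1$ and $B+1$. Part (a) is proved in Appendices A and B, and part (b) in Section 6.3.

## 5 Convergence Analysis

### 5.1 Deterministic Setting

We first study the deterministic operator $T=I-\gamma V$. When the loss is not random, this is the fixed-point operator of [1].

**Theorem 3 (Descent threshold).**

*(a) Suppose Assumptions 1 hold, in any dimension. Fix $x$, and put $r=[\nabla F(x)]_1$ and $\ell=\log(2+\sigma/r)$. If $N\ge C(\kappa\sqrt\ell+\ell)$, then*

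$$
V(x)\cdot\nabla F(x)\ge c\,\frac{\|\nabla F(x)\|^2}{r+\sigma}. \tag{4}
$$

*In particular, (4) holds at every $x$ if $N\ge C\big(\kappa\sqrt{\log(2+\sigma)}+\log(2+\sigma)\big)$.*

*(b) Let $\kappa\ge2$, $\sigma\ge C$ and $2\le N\le c\kappa\sqrt{\log\sigma}$. There is a random quadratic loss on $\mathbb R^2$ that satisfies Assumptions 1 with these parameters, and for which $V(x)\cdot\nabla F(x)<0$ at points arbitrarily close to $x^*$. At these points, $F(Tx)>F(x)$ for every $\gamma>0$.*

When $\sigma\le e^{\kappa^2}$, we have $\log\sigma\le\kappa\sqrt{\log\sigma}$, so the two parts match up to a constant factor. Part (a) is proved in Appendix A, and part (b) in Section 6.1.

### 5.2 Stochastic Setting

**Theorem 4 (Convergence).** *The following hold for iteration (1), for every $x_1$ and every $\gamma>0$.*

*(a) Suppose Assumptions 1 hold and $N\ge C\kappa$. Put*

$$
r_0=\sigma\exp\big(-c\min\{N,\,N^2/\kappa^2\}\big).
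$$

*Then $\limsup_tF(x_t)\le r_0^2/(2\mu)$ almost surely. If $r_0\le1$, then $F(x_t)=O(t^{-1/2}\log^2t)$ almost surely.*

*(b) If $N\le c\kappa$, there is a distribution on five quadratic losses on $\mathbb R^2$ that satisfies Assumptions 1 with $\sigma=1$, and for which $\mathbb P(x_t\to x^*)=0$.*

The constant in an almost sure $O(\cdot)$ bound may depend on the problem, the algorithm's parameters and the sample path. Part (a) is proved in Appendix B, and part (b) in Section 6.2.

Replacing the stability term $1$ by $\epsilon>0$ amounts to dividing the losses by $\sqrt\epsilon$. The bound $r_0^2/(2\mu)$ therefore holds uniformly in $\epsilon$, and convergence is exact when $r_0\le\sqrt\epsilon$.

## 6 Examples

In this section $x=(u,v)\in\mathbb R^2$ and $x^*=0$. We write $P^{ij}$ for the entries of $P_1$ and $V_1$ for the first coordinate of $V$. The symbols $\varepsilon,\varepsilon'$ denote independent uniform signs. In each example, all the random ingredients are independent.

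### 6.1 Laplace Noise: Proof of Theorem 3(b)

Let $b$ be Bernoulli with mean $\theta=1-\beta^2\ge1/N$, and let $Y$ have density $e^{-|y|}/2$. Put $K=\min\{(\kappa-1)/2,\,1/\theta\}$ and

$$
f(u,v)=\tfrac12(u^2+v^2)+b\Big(N\sigma Yu+\tfrac K2(u+v)^2\Big).
$$

The Hessians lie between $I$ and $\kappa I$, and the noise is parallel to the first axis.

At frequency $\eta$, put $y_j=\beta^{2j}\sigma^2\eta_1^2$. Then

$$
\chi_j=\beta^2+\frac{1-\beta^2}{1+y_j}=\frac{1+y_{j+1}}{1+y_j},\qquad \Pi=\frac1{1+y_0}.
$$

So $m$ has the law of $(\sigma Y,0)$, and $\sigma$ is a noise scale. The density of $\sigma Y$ is at most $1/(2\sigma)$, which gives

$$
\lambda:=\mathbb E[m]_1^{-3}\le\frac1\sigma,\qquad \Lambda:=\mathbb E[m]_1^{-1}\le\frac{C\log\sigma}\sigma .
$$

Let $Z=\sum_ja_jb_j$. By independence, $\mathbb E[b_j\cos(\eta\cdot m)]=\theta\Pi/(1+y_{j+1})$. Hence

$$
\mathbb E[(\theta-Z)\cos(\eta\cdot m)]=\theta\,\Pi\sum_ja_j\frac{y_{j+1}}{1+y_{j+1}}\ge0 .
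$$

On the set $1\le\sigma|\eta_1|\le2$, this is at least $\frac\theta{10}\sum_ja_j\beta^{2j+2}\ge\theta/70$, because $\beta\ge1/2$. That set has $\nu_1$-measure at least $c\int_{1/\sigma}^1ds/(\sigma s)=c\log\sigma/\sigma$. By (2),

$$
\mathbb E\big(Z[m]_1^{-3}\big)\le\theta\lambda,\qquad
\frac{c\,\theta\log\sigma}\sigma\le D:=\mathbb E\frac{\theta-Z}{[m]_1}\le\theta\Lambda .
$$

Choose $x=(u,v)$ with $u+v=1$ and $v=-K\theta+KD/(2\Lambda)$. Then $1\le u\le2$. Since $P_1(m)=\operatorname{diag}([m]_1^{-3},[m]_1^{-1})$, the Jacobian $V'(0)$ satisfies

$$
V'(0)x=\Big(\lambda u+K\,\mathbb E\big(Z[m]_1^{-3}\big),\ -\frac{KD}2\Big),\qquad
\nabla F(x)=\Big(u+K\theta,\ \frac{KD}{2\Lambda}\Big).
$$

The inner product of these vectors is at most

$$
9\lambda-\frac{K^2D^2}{4\Lambda}\le\frac{9-c(K\theta)^2\log\sigma}\sigma .
$$

We have $K\theta\ge\min\{1,\kappa/(4N)\}$, so this is negative under the hypotheses. Thus $V(tx)\cdot\nabla F(tx)<0$ for small $t>0$. The assertion about $T$ follows from convexity of $F$. ∎

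In this example $\mathbb E\|\xi\|\le2\sigma$. The lower bound therefore also holds when the noise is measured by its first moment.

### 6.2 Rare Samples: Proof of Theorem 4(b)

Let $b$ be Bernoulli with mean $\theta/N$, and put

$$
f(u,v)=\tfrac12(u^2+v^2)+bN\Big(\varepsilon u+\varepsilon'v+\tfrac12(\varepsilon u+A\varepsilon'v)^2\Big).
$$

The absolute constants $\theta\le1/4$ and $A$ are chosen below. The Hessians lie between $I$ and $(2+A^2)NI$. Also $m=\sum_j\beta^jb_j(\varepsilon_j,\varepsilon_j')$ has mean norm at most $\sqrt2\,\theta$, so $1$ is a noise scale.

Since $0\le P^{11}\le1$,

$$
\partial_uV_1(0)\le1+\theta+A\sum_j\beta^j\,\mathbb E\big[b_j\varepsilon_j\varepsilon_j'P^{12}(m)\big].
$$

The function $P^{12}(g)=-g_1g_2/[g]_1^3$ is Lipschitz. The terms of $m$ other than the $j$th are independent of that term, and their sum has mean norm at most $\sqrt2\,\theta$. So the $j$th expectation is at most $(\theta/N)(-3^{-3/2}\beta^{2j}+C\theta)$. Using $\sum_j\beta^{3j}\ge N/3$, we obtain

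$$
\partial_uV_1(0)\le1+\theta-A\theta\,(3^{-5/2}-C\theta).
$$

Choose $\theta$ small and then $A$ large, so that this is negative.

The law of $f$ is invariant under $u\mapsto-u$, so $V_1(0,v)=0$. Therefore $uV_1(u,v)\le0$ near the origin. Lemma 5 in Appendix B completes the proof. ∎

### 6.3 Odd Batches: Proof of Theorem 2(b)

Put $S=\sigma/2$ and $\tau=S/(4B^2)\ge B$, and let

$$
f(u,v)=S\varepsilon u+\tau\varepsilon'v+\tfrac12(\varepsilon u+\varepsilon'v)^2 .
$$

Then $L=2$ and $F(x)=\|x\|^2/2$. Let $X,Y,W$ be the batch means of $\varepsilon$, $\varepsilon'$ and $\varepsilon\varepsilon'$. Since $B$ is odd, $|X|,|Y|\ge1/B$. Independence and exchangeability give $\mathbb E[W\mid X,Y]=XY$.

The batch gradient is $g=g^0+(u+Wv,\ v+Wu)$, where $g^0=(SX,\tau Y)$. Hence

$$
\partial_uV_1(x)=\mathbb E\big[P^{11}(g)+WP^{12}(g)\big].
$$

Put $H=S\tau X^2Y^2/[g^0]_1^3>0$. Then

$$
\mathbb E[WP^{12}(g^0)]=-\mathbb EH,\qquad |P^{12}(g^0)|\le B^2H,\qquad
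P^{11}(g^0)\le\frac{2\tau^2Y^2}{[g^0]_1^3}\le\frac H2 .
$$

Suppose $\|x\|\le c_1\tau/B^3$. Each coordinate of $g$ then differs from that of $g^0$ by a relative error of at most $2c_1/B^2$. So $P^{11}$ and $P^{12}$ change by relative errors of at most $Cc_1/B^2$. For a small absolute $c_1$, it follows that $\partial_uV_1\le-\mathbb EH/4$ throughout this ball.

As before $V_1(0,v)=0$, so $uV_1\le0$ on the ball. The first coordinate of $\phi(g)$ is also bounded away from zero there. Thus, while $x_t$ is in the ball, the conditional mean of $u_{t+1}^2-u_t^2$ is at least a fixed positive multiple of $\gamma_t^2$.

Let $t_1$ be the first time after a given $t_0$ at which $x_t$ is outside the ball. The stopped process is bounded, so $\mathbb E\sum_{t_0<t<t_1}\gamma_t^2<\infty$. Since $\sum\gamma_t^2=\infty$, the time $t_1$ is almost surely finite. This holds for every $t_0$, and the ball has radius $c_1\sigma/(8B^5)$. ∎

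## 7 Conclusion

Under Assumptions 1, the memory that GeoAdaLer needs is linear in the condition number and at most logarithmic in the noise scale. For descent of the mean step, the exact order is $\kappa\sqrt{\log\sigma}$ in the range $C\le\sigma\le e^{\kappa^2}$. The proof rests on the near positivity of a characteristic function, which even batches share and odd batches can lack.

We have not determined whether the additive term $\log\sigma$ is needed beyond this range. Nor have we determined whether convergence of (1), as opposed to descent, requires any growth of $N$ with $\sigma$. Our constants are large and do not certify a particular default such as $\beta=0.9$.

## A Deterministic Convergence Proof

Take $x^*=0$ and fix $x\ne0$. Put

$$
w=\nabla F(x),\qquad e=w/\|w\|,\qquad r=[w]_1,\qquad \ell=\log(2+\sigma/r).
$$

Write $g_\perp$ for the component of $g$ orthogonal to $e$.

Let $\zeta_j=\nabla f_j(x)-\xi_j-w$ and $\zeta=\sum_ja_j\zeta_j$. The pairs $(\xi_j,\zeta_j)$ are i.i.d. Smoothness, co-coercivity of $\nabla f_j$ and the bound $\|w\|\ge\mu\|x\|$ give

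$$
\mathbb E\zeta_j=0,\qquad\|\zeta_j\|\le2\kappa\|w\|,\qquad\mathbb E\|\zeta_j\|^2\le L\,w\cdot x\le\kappa\|w\|^2. \tag{5}
$$

By symmetry, $V(x)=\mathbb E\Delta$, where $\Delta=\phi(m+w+\zeta)-\phi(m)$. Define

$$
G(g)=\frac{\|g_\perp\|^2}{[g]_r^3}+\frac1r\mathbf 1\{\|g\|\le r/4,\ g\cdot e\le0\},
$$

and note that $G\le2/r$.

**Lemma 1.** *For all vectors $m$ and $\zeta$,*

$$
\Delta\cdot w\ge c\|w\|^2G(m)+w^\top P_r(m)\zeta-C\omega_r(m)\big(\|w\|\|\zeta\|+\|\zeta\|^2\big).
$$

*Proof.* We first show that

$$
\Delta\cdot w\ge c\|w\|^2G(m)-C\|\zeta\|^2/[m]_r\qquad\text{if }\|\zeta\|\le r/2. \tag{6}
$$

Put $d=w+\zeta$ and $S=([m]_1+[m+d]_1)/2$. Since $r/2\le[d]_1\le3r/2$, we have $c[m]_r\le S\le C[m]_r$.

Let $U$ and $U'$ be the unit vectors along $(m,1)$ and $(m+d,1)$. Expanding gives $\Delta\cdot d=S\|U'-U\|^2$. Also $\|\Delta\|\le\|U'-U\|$. Hence

$$
\Delta\cdot w\ge\frac S2\|U'-U\|^2-\frac{\|\zeta\|^2}{2S}.
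$$

Next, $\|U'-U\|\ge\operatorname{dist}((d,0),\mathbb RU)/(2S)$, and

$$
\operatorname{dist}((d,0),\mathbb RU)^2\ge\frac12\operatorname{dist}((w,0),\mathbb RU)^2-\|\zeta\|^2=\frac{\|w\|^2(1+\|m_\perp\|^2)}{2[m]_1^2}-\|\zeta\|^2 .
$$

Therefore

$$
\Delta\cdot w\ge c\|w\|^2\frac{1+\|m_\perp\|^2}{[m]_r^3}-C\frac{\|\zeta\|^2}{[m]_r}.
$$

This proves (6) unless the indicator in $G$ equals one and $\|w\|>2$. In that case $\|m+\zeta\|\le3r/4\le0.84\|w\|$. So $\phi(m+d)\cdot w\ge0.08\|w\|^2/r$, while $\phi(m)\cdot w\le0$. Thus (6) holds again.

We now distinguish three cases.

*Case 1: $\|m\|\ge4(r+\|\zeta\|)$.* The map $(g,\rho)\mapsto P_\rho(g)$ is smooth and homogeneous of degree $-1$ away from the origin of $\mathbb R^{n+1}$. So for $0\le t\le1$,

$$
\|P_1(m+w+t\zeta)-P_r(m)\|\le C(r+\|\zeta\|)/[m]_r^2 .
$$

Apply (6) with $\zeta=0$, add $\int_0^1w^\top P_1(m+w+t\zeta)\zeta\,dt$, and use $\|w\|\le r$.

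*Case 2: $\|m\|<4(r+\|\zeta\|)$ and $\|\zeta\|\le r/2$.* Here $\omega_r(m)\ge c/r$. Combine (6) with $|w^\top P_r(m)\zeta|\le\|w\|\|\zeta\|/r$.

*Case 3: $\|m\|<4(r+\|\zeta\|)$ and $\|\zeta\|>r/2$.* Here $[m]_r\le C\|\zeta\|$. The quantities $|\Delta\cdot w|$ and $\|w\|^2G(m)$ are at most $2r$, and $|w^\top P_r(m)\zeta|\le r\|\zeta\|/[m]_r$. All three are at most $C\omega_r(m)\|\zeta\|^2$. ∎

From now on, suppose that the average is $(\alpha,\delta)$-positive and that

$$
\kappa\alpha\sqrt\ell\le c_0,\qquad 6\delta\exp(\ell)\le\alpha, \tag{7}
$$

where $c_0$ is a small absolute constant. In particular, we may assume $\delta\le\alpha\le1/100$.

Let $\mathcal M$ be the law of $m$ plus a point mass $\delta$ at zero. Its Fourier transform is $h\ge0$. Define

$$
\lambda(\rho)=\int e^\top P_\rho(g)e\,d\mathcal M,\qquad
\Lambda(\rho)=\int[g]_\rho^{-1}d\mathcal M,\qquad
\Omega(\rho)=\int\omega_\rho(g)\,d\mathcal M .
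$$

Write $\lambda=\lambda(r)$ and $\nu=\nu_r$. By (3), the function $\lambda(\cdot)$ is nonincreasing.

**Lemma 2.** *Under (7), the following hold.*

1. *$\lambda\ge1/(6(r+\sigma))$ and $\delta/r\le\alpha\lambda$.*
2. *For $\rho\ge r$, we have $\Lambda(\rho)\le C\ell\lambda$ and $\Omega(\rho)\le8\lambda$.*
3. *$\mathbb EG(m)\ge c\lambda$.*
4. *$\int h\Psi\,d\nu\le C\alpha\ell\lambda$, and both $\int(z\cdot e)^2h\Psi\,d\nu$ and $\int rs\,h\Psi\,d\nu$ are at most $C\alpha\lambda$.*

*Proof.* We use $e^\top P_\rho(g)e=(\rho^2+\|g_\perp\|^2)/[g]_\rho^3$ throughout. Put $R=r+\sigma$.

*Part 1.* Since $\|m\|\le R$ with probability at least $1/2$, we have $\lambda\ge\lambda(R)\ge2^{-5/2}/R\ge1/(6R)$. The second claim follows from (7) and $r\exp(\ell)\ge R$.

*Part 2.* For $t\ge r$, we have $\int[g]_t^{-3}d\mathcal M\le\lambda/t^2$. Since $\partial_t[g]_t^{-1}=-t[g]_t^{-3}$,

$$
\Lambda(\rho)\le\Lambda(r)\le\Lambda(R)+\lambda\log(R/r)\le(12+\ell)\lambda .
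$$

On the interval $\rho\le t\le\rho+[g]_\rho$, we have $[g]_t\le2[g]_\rho$. Hence $\omega_\rho(g)\le8\rho\int_\rho^\infty[g]_t^{-3}dt$. Integrating against $\mathcal M$ gives $\Omega(\rho)\le8\lambda$.

*Part 3.* If $\|g\|>r/4$, then $[g]_r^3\le71\|g\|^3$. Splitting the integral at $\|g\|=r/4$ gives

$$
\lambda\le\lambda(r/20)\le\frac{20}r\big(\mathbb P(\|m\|\le r/4)+\delta\big)+71\,\mathbb E\frac{\|m_\perp\|^2}{[m]_r^3}+\frac{71}{400}\lambda .
$$

By symmetry of $m$ and Part 1, the right side is at most $71\,\mathbb EG(m)+\lambda/2$.

*Part 4.* Each kernel $k_\rho$ in (2) satisfies $k_r(tg)=t^{-1}k_{r/t}(g)$. Thus

$$
\int\Gamma\,d\nu=\sum_{k\ge0}q^{k/2}\Lambda(r/q^k)\le C\ell\lambda .
$$

With the weights $(z\cdot e)^2$ and $\sqrt{\pi/2}\,rs$, the same identity holds with $\lambda(\cdot)$ and $\Omega(\cdot)$ in place of $\Lambda(\cdot)$. Those two integrals are at most $C\lambda$. In all three cases, the constant $\delta$ integrates to $\delta/r\le\alpha\lambda$. Now apply (P2). ∎

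**Lemma 3.** *Under (7),*

$$
\mathbb E\big[\omega_r(m)\|\zeta\|^2\big]\le C\kappa\alpha\|w\|^2\lambda,\qquad
\big|\mathbb E\,e^\top P_r(m)\zeta\big|\le C\|w\|\lambda\sqrt{\kappa^2\alpha^2\ell+\kappa\alpha}.
$$

*Proof.* The $\zeta_j$ are bounded and $\nu$ has finite moments, which justifies the interchanges below. Put $u_j=1-\cos(a_j\eta\cdot\xi_j)\ge0$, so that $\mathbb Eu_j=1-\chi_j$.

*The quadratic term.* By (5) and Cauchy–Schwarz,

$$
\big\|\mathbb E[\zeta_j\exp(ia_j\eta\cdot\xi_j)]\big\|^2=\big\|\mathbb E[\zeta_j(\exp(ia_j\eta\cdot\xi_j)-1)]\big\|^2\le2\kappa\|w\|^2(1-\chi_j).
$$

Expand $\|\zeta\|^2$ into diagonal and off-diagonal terms. Independence, (P1) and Jensen's inequality give

$$
\begin{aligned}
\big|\mathbb E[\|\zeta\|^2\exp(i\eta\cdot m)]\big|
&\le4h\kappa\|w\|^2\Big(\sum_ja_j^2+2\Big(\sum_ja_j\sqrt{1-\chi_j}\Big)^2\Big)\\
&\le4\kappa\|w\|^2h\,(\alpha+2\Psi).
\end{aligned}
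$$

Integrate against $\sqrt{\pi/2}\,rs\,d\nu$. The first claim follows from (2) and Lemma 2.

*The linear term.* Since the $\chi_l$ are real and $\mathbb E\zeta_j=0$,

$$
\mathbb E[\zeta\cos(\eta\cdot m)]=-\sum_ja_j\,\mathbb E[\zeta_ju_j]\prod_{l\ne j}\chi_l .
$$

By (2), (P1) and Cauchy–Schwarz, $|\mathbb E\,e^\top P_r(m)\zeta|\le4\sqrt{I_1I_2}$, where

$$
I_1=\int(z\cdot e)^2h\Psi\,d\nu\le C\alpha\lambda,\qquad I_2=\sum_ja_j\,\mathbb E\int(z\cdot\zeta_j)^2u_jh\,d\nu .
$$

It remains to bound $I_2$ independently of the dimension. Fix a vector $y$ and a unit vector $e'\perp e$, and put $u=1-\cos(\eta\cdot y)$. By symmetry of $\mathcal M$,

$$
h(\eta)\cos(\eta\cdot y)=\int\cos(\eta\cdot(g+y))\,d\mathcal M(g).
$$

Using (2) twice, and $h\ge0$ in the last step,

$$
\begin{aligned}
\int\big((z\cdot e')^2-1\big)uh\,d\nu
&=\int\Big(\frac{((g+y)\cdot e')^2}{[g+y]_r^3}-\frac{(g\cdot e')^2}{[g]_r^3}\Big)d\mathcal M\\
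&\le\int e^\top P_r(g+y)e\,d\mathcal M\\
&=\int(z\cdot e)^2\cos(\eta\cdot y)\,h\,d\nu\le\lambda .
\end{aligned}
$$

Also $\int(z\cdot e)^2uh\,d\nu\le2\lambda$. Take $y=a_j\xi_j$, and split $\zeta_j$ into its components along $e$ and orthogonal to $e$. This gives

$$
\int(z\cdot\zeta_j)^2u_jh\,d\nu\le2\|\zeta_j\|^2\Big(\int u_jh\,d\nu+2\lambda\Big).
$$

Apply the uniform bound in (5) to the first term and the second-moment bound to the other:

$$
I_2\le8\kappa^2\|w\|^2\int h\Psi\,d\nu+4\kappa\|w\|^2\lambda\le C\|w\|^2\lambda\,(\kappa^2\alpha\ell+\kappa).
$$

The second claim follows. ∎

**Proposition 1.** *Under Assumptions 1, every $(\alpha,\delta)$-positive average that satisfies (7) at $x$ satisfies (4) at $x$.*

*Proof.* By Cauchy–Schwarz and Lemmas 2 and 3, $\mathbb E[\omega_r(m)\|\zeta\|]\le C\|w\|\lambda\sqrt{\kappa\alpha}$. Taking expectations in Lemma 1 now gives

$$
V(x)\cdot w\ge\|w\|^2\lambda\Big(c-C\sqrt{\kappa^2\alpha^2\ell+\kappa\alpha}-C\kappa\alpha\Big).
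$$

Since $\ell\ge\log2$, the bracket is at least $c/2$ when $c_0$ is small. Part 1 of Lemma 2 finishes the proof. ∎

**Proof of Theorem 3(a).** Take $\alpha$ and $\delta$ from Theorem 1. The first inequality in (7) follows from $N\ge C\kappa\sqrt\ell$, and the second from $N\ge C\ell$. Apply Proposition 1. ∎

**Descent for even batches.** We show that (4) holds everywhere under the hypothesis of Theorem 2(a). Group the batch into $M=B/2$ pairs, and regard the mean of each pair as one loss. Assumptions 1 still hold with the same $F$ and $L$. The $M$ factors $\chi_j$ are now equal and nonnegative.

Put

$$
\alpha=\frac{c_0}{\kappa\sqrt{\log(2+\sigma)}},\qquad \delta=2\exp(-\alpha M/2),\qquad q=\tfrac12 .
$$

The hypothesis on $B$ gives $M\ge\max\{4,1/\alpha\}$, and it gives (7) at every $x$.

If $1-\chi_j\le\alpha$, then (P1) and (P2) are immediate. Otherwise every product in (P1) is at most $(1-\alpha)^{M-2}\le\delta/2$, and we conclude as in Case 1 of Theorem 1. So Proposition 1 applies. ∎

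## B Stochastic Convergence Proof

In this appendix, $O(\cdot)$ constants may depend on the problem and the algorithm's parameters. In almost sure statements they may also depend on the sample path. We keep $x^*=0$ and write $\mathcal F_t$ for the $\sigma$-field generated by $f_1,\dots,f_t$.

### B.1 Important Lemmas

Let $\Phi_s$ be the flow of $\dot x=-V(x)$.

**Lemma 4 (Tracking).** *Under Assumptions 1, almost surely,*

$$
\max_{k^2\le t\le(k+1)^2}\big\|x_t-\Phi_{\gamma_{k^2}+\dots+\gamma_{t-1}}(x_{k^2})\big\|=O(k^{-1/2}\log k).
$$

*Proof.* Since $\|\phi\|\le1$, we have $\|x_t\|=O(\sqrt t)$. By Borel–Cantelli, $\|\xi_t\|\le t^{1/p}$ eventually. Hence $\|m_t\|=O(t^{1/p})$ almost surely.

For $k^2\le t<(k+1)^2$ with $k$ large, let $J=\lceil A\log k\rceil$, where $A$ is a large deterministic constant. Define

$$
\hat m_t=\sum_{j<J}a_j\nabla f_{t-j}(x_{t-J+1}),\qquad
Z_t=\phi(\hat m_t)-\mathbb E[\phi(\hat m_t)\mid\mathcal F_{t-J}].
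$$

The iterates move by $O(J/k)$ in $J$ steps. Therefore

$$
\|m_t-\hat m_t\|\le O(J/k)+\beta^J\|m_{t-J}\|=O(J/k).
$$

The point $x_{t-J+1}$ is $\mathcal F_{t-J}$-measurable. So $\mathbb E[\phi(\hat m_t)\mid\mathcal F_{t-J}]$ differs from $V(x_{t-J+1})$ by at most

$$
\mathbb E\min\{2,\ \beta^J(\|m\|+O(k))\}=O(k\beta^{Jp})=O(1/k),
$$

where we used $\mathbb E\|m\|^p\le\sum_ja_j^p\,\mathbb E\|\xi\|^p<\infty$. Altogether,

$$
\phi(m_t)=V(x_t)+Z_t+O(J/k).
$$

Along each residue class modulo $J$, the $Z_t$ are martingale differences bounded by $2$. Each class has $O(k/J)$ terms, with weights $\gamma_t=O(1/k)$. By Azuma's inequality and Borel–Cantelli, the weighted partial sums in every class are $O(\sqrt{\log k/(kJ)})$ almost surely.

Adding the $J$ classes, the partial sums of $\gamma_tZ_t$ over the block are $O(k^{-1/2}\log k)$. The learning rates in the block sum to a number in $[\gamma,3\gamma]$, and $V$ is bounded and Lipschitz. Gronwall's inequality completes the proof. ∎

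**Lemma 5 (Escape).** *Suppose Assumptions 1 hold and $f$ takes finitely many quadratic values on $\mathbb R^2$. Suppose that $uV_1(u,v)\le0$ near zero, and that two values of $\xi$ differ in the first coordinate only. Then $\mathbb P(x_t\to0)=0$.*

*Proof.* For fixed $x$, start at $g^0=g$ and set $g^j=\beta g^{j-1}+(1-\beta)\nabla f_j(x)$. Define

$$
Q(x,g)=\sum_{j\ge0}\big(\mathbb E\phi(g^j)-V(x)\big),\qquad
R(x,g)=\mathbb EQ(x,g^1)=Q(x,g)-\phi(g)+V(x).
$$

Couple this chain with one started from its stationary law. The two chains differ by $\beta^j$ times their initial difference, and $\phi$ has bounded first and second derivatives. So on bounded sets, the $j$th term of $Q$ has size and Lipschitz constant $O(\beta^j)$. Thus $Q$ and $R$ are Lipschitz on bounded sets.

Write $x_t=(u_t,v_t)$. With subscript $1$ denoting the first coordinate, put

$$
M_t=Q_1(x_t,m_t)-R_1(x_t,m_{t-1}),\qquad y_t=u_t-\gamma_tR_1(x_t,m_{t-1}).
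$$

The $M_t$ are martingale differences. Let $H$ exceed by one the largest gradient norm of any loss on the unit ball. While $\|x_t\|\le\rho\le1$ and $\|m_{t-1}\|\le H$,

$$
y_{t+1}=y_t-\gamma_t\big(V_1(x_t)+M_t\big)+O(\gamma_t^2).
$$

The remainder here is $\gamma_tR_1(x_t,m_t)-\gamma_{t+1}R_1(x_{t+1},m_t)$, and its bound is deterministic and independent of $\rho$.

Since $P^{11}>0$, the function $Q_1(x,g)$ is strictly increasing in $g_1$. The two given values of $\xi$ therefore produce different values of $M_t$ when $x_t=0$. By compactness and continuity, there is $v_0>0$ with $\mathbb E[M_t^2\mid\mathcal F_{t-1}]\ge v_0$ in the region above, for all small $\rho$.

In that region we also have $y_tV_1(x_t)\le O(\gamma_t\rho)$, because $u_tV_1(x_t)\le0$ and $V(0)=0$. Hence, for small $\rho$ and large $t$,

$$
\mathbb E[y_{t+1}^2-y_t^2\mid\mathcal F_{t-1}]\ge\gamma_t^2\big(v_0-O(\rho+\gamma_t)\big)\ge v_0\gamma_t^2/2 .
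$$

Since $\sum\gamma_t^2=\infty$, the stopping argument of Section 6.3 shows that $(x_t,m_{t-1})$ is almost surely outside the region infinitely often. If $x_t\to0$, it would eventually stay inside. ∎

### B.2 Proof of Theorems 4(a) and 2(a)

Consider first Theorem 4(a). Put $E=c\min\{N,N^2/\kappa^2\}$ with $c$ small. Then take the constant in $N\ge C\kappa$ large enough that $E\ge1$.

If $r\ge r_0=\sigma\exp(-E)$, then $\ell\le2E$, so the hypothesis of Theorem 3(a) holds. Hence (4) holds wherever $[\nabla F(x)]_1\ge r_0$. If $r_0\le1$, it holds everywhere.

Let $D=\sqrt F$. Since $2\mu F\le\|\nabla F\|^2\le2LF$, the function $D$ is Lipschitz. Put $D_0=0$ if $r_0\le1$, and $D_0=r_0/\sqrt{2\mu}$ otherwise. By (4), there is $a>0$ such that

$$
\dot D\le-a\min\{D,1\}
$$

along the flow whenever $D>D_0$.

Put $d_k=D(x_{k^2})$. Each block in Lemma 4 has duration at least $\gamma$. So for some $a'\in(0,1)$, almost surely,

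$$
d_{k+1}\le\max\{D_0,\ d_k-a'\min(d_k,1)\}+O(k^{-1/2}\log k).
$$

Within the block, $D(x_t)\le\max\{D_0,d_k\}+O(k^{-1/2}\log k)$. It follows that $\limsup_tD(x_t)\le D_0$.

If $D_0=0$, then eventually $d_{k+1}\le(1-a')d_k+O(k^{-1/2}\log k)$. This gives $d_k=O(k^{-1/2}\log k)$, and hence $F(x_t)=O(t^{-1/2}\log^2t)$.

For Theorem 2(a), Appendix A shows that (4) holds everywhere. Lemma 4 applies with $\beta=0$ and the batch mean as the loss. The same argument with $D_0=0$ completes the proof. ∎
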